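\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ci}{\perp\!\!\!\perp}
\newcommand{\td}{\operatorname{td}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}_2}

\title{On the Hidden Common Causes Required by MVR Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidirected edge of a multivariate regression (MVR) chain graph is usually read as a hidden common cause of its two endpoints. This reading reproduces the independence model of the graph but, by Bell's theorem, not all of its distributions. We determine exactly which common causes are needed, for MVR chain graphs and for all acyclic directed mixed graphs. A pattern of common causes accounts for every distribution of the model if and only if it contains the pattern of a DAG without hidden variables obtained by ordering the vertices. Otherwise, there are positive and faithful distributions that it misses by a total variation distance arbitrarily close to one. It follows that the number of children that the hidden variables of a chain component need is exactly the tree-depth of the component. We also show that, even for four-valued variables, common causes of bounded size suffice for a class of bidirected graphs if and only if the class has bounded tree-depth.
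\end{abstract}

\section{Introduction}
An acyclic directed mixed graph (ADMG) has directed ($\to$) and bidirected ($\leftrightarrow$) edges and no directed cycle. The MVR chain graphs of Cox and Wermuth \cite{cw} are the ADMGs without partially directed cycles. A main argument for using them is that their edges have a causal meaning: if each edge $u\leftrightarrow v$ is replaced by $u\gets h\to v$, with $h$ hidden, then the resulting \emph{canonical DAG} implies the same conditional independences among the observed variables. Javidian and Valtorta in \cite{jv} deduce from \cite{rs} that every MVR chain graph has the independence model of a marginalized DAG, and list this as a feature that sets MVR chain graphs apart from LWF and AMP chain graphs.

That statement is about independences. Someone who fits the model would also want to know that the fitted \emph{distribution} can be produced by such causes. This can fail. The graph $a\to b\leftrightarrow c\gets d$ describes Bell's experiment \cite{bell}, and some distributions that are Markov to it are not margins of any DAG with its independences \cite{pr,ws}. Fritz \cite{fritz} and Henson, Lal and Pusey \cite{hlp} found many more examples. Evans \cite{e23} proved that a discrete DAG model with hidden variables is described by equality constraints alone only if it equals a DAG model without hidden variables. In probability theory, there are $1$-dependent sequences that are not block factors of independent variables \cite{bgm,hl}.

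These results say that certain natural sets of causes are not enough. They leave open which sets are enough. For example, they do not exclude that pairwise hidden causes account for all distributions of a bidirected path, once the causes may be placed on arbitrary pairs. Steudel and Ay \cite{sa} gave an entropy inequality that forces a common ancestor of many variables, but it detects redundancy among them, and on a sparse bidirected graph a constant fraction of the variables are mutually independent. The inflation technique \cite{wsf,nw} tests a given distribution against a given causal structure, whereas our question concerns all distributions of a model, on all state spaces.

In this paper we answer the question for every ADMG. Our contributions are the following:

\noindent $\bullet$ A necessary and sufficient graphical condition for a pattern of common causes to account for all distributions that are Markov to an ADMG (Theorem \ref{main} and Corollary \ref{class}). The minimal patterns all come from factorizations without hidden variables, and allowing approximation does not change the answer.

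\noindent $\bullet$ The exact size of the hidden variables that stand behind the bidirected edges of an MVR chain graph. It is the largest tree-depth of a chain component (Theorem \ref{mvr}). This is about $\log_2 n$ for a path on $n$ vertices, of order $\sqrt n$ for a square grid, and of order $n$ for an expander.

\noindent $\bullet$ Lower bounds for small state spaces. Four-valued variables on a path already need common causes of $\Theta(\log n)$ variables (Theorem \ref{four}), so bounded tree-depth remains the exact condition for bounded common causes (Corollary \ref{dich}).

\section{Definitions and Concepts}
Throughout, $G$ is an ADMG with vertex set $V$, $n=|V|$, and each $X_v$, $v\in V$, takes values in a finite set $\cX_v$. Unless the sets $\cX_v$ are specified, ``every distribution'' refers to all finite state spaces. We write $d(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$ for the total variation distance and $\F$ for the field with two elements.

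\begin{definition}
The subgraph induced by $A\subseteq V$ is $G_A$. The parents, ancestors and descendants of vertices in $A$ form the sets $pa(A)$, $an(A)$ and $de(A)$; every vertex is its own ancestor and descendant. The set $A$ is \emph{ancestral} if $an(A)=A$. A nonempty set is \emph{connected} if any two of its vertices are joined by a path of bidirected edges inside it. The maximal connected sets are the \emph{districts}; in an MVR chain graph they are the chain components. A total order $\prec$ of $V$ is \emph{consistent} with $G$ if $u\to v$ implies $u\prec v$.
\end{definition}

\begin{definition}\label{markov}
The \emph{augmented graph} $(G)^a$ is the undirected graph in which two vertices are adjacent if $G$ has a path between them whose inner vertices are all colliders. A distribution is \emph{Markov} to $G$ if $X_A\ci X_B\mid X_C$ whenever $A,B,C$ are disjoint and $C$ separates $A$ from $B$ in $(G_{an(A\cup B\cup C)})^a$. It is \emph{faithful} to $G$ if it satisfies these conditional independences and no others.
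\end{definition}

This criterion is equivalent to $m$-separation in $G$, and to $d$-separation in the canonical DAG \cite{r03,rs}. If all edges of $G$ are bidirected, a distribution is Markov to $G$ if and only if $X_A\ci X_B$ for all disjoint sets $A,B$ with no edge between them \cite{r03}.

\begin{definition}
Let $D$ be a finite DAG whose vertex set contains $V$; its other vertices are \emph{hidden}. We say that $D$ \emph{explains} a distribution $Q$ if there are independent noises $\epsilon_w$ and measurable equations $X_w=g_w(X_{pa_D(w)},\epsilon_w)$, one for each vertex $w$ of $D$, under which $X_V$ has distribution $Q$. Hidden variables and noises have arbitrary state spaces. The \emph{scope} of $w$ is $de_D(w)\cap V$. A subset of $V$ \emph{has a common cause} in $D$ if it is contained in a scope. The \emph{reach} of $D$ is the largest size of a scope.
\end{definition}

An explanation need not resemble $G$. It may have any arrows between observed variables and any number of hidden variables, and no faithfulness to $D$ is required. The following normal form is standard.

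\begin{definition}
Let $\cK$ be a family of nonempty subsets of $V$. A \emph{source representation} of $Q$ over $\cK$ consists of independent random elements $(\omega_e)_{e\in\cK}$ and measurable functions $f_v$ such that the variables $X_v=f_v(\omega_e: e\ni v)$ have joint distribution $Q$. The sets $e\in\cK$ are called \emph{sources}.
\end{definition}

\begin{lemma}\label{source}
If $D$ explains $Q$, then $Q$ has a source representation over the family of nonempty scopes of $D$. Conversely, a source representation over $\cK$ gives an explanation whose scopes are members of $\cK$ or singletons.
\end{lemma}
\begin{proof}
By substitution, $X_v$ is a function of the noises of the ancestors of $v$. Let $\omega_e$ collect the noises of the vertices with scope $e$. For the converse, use a hidden vertex with set of children $e$ for each $e\in\cK$.
\end{proof}

Thus the distributions with an explanation of reach at most $r$ are the read-$r$ families of \cite{glss}. Note that a source representation survives if we discard some variables, or replace each variable by a function of itself.

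\begin{definition}
The \emph{tree-depth} $\td(G)$ of a bidirected graph is $0$ if $V$ is empty, the largest tree-depth of a connected component if $G$ is disconnected, and $1+\min_v\td(G_{V\setminus\{v\}})$ if $G$ is connected.
\end{definition}

A path on $n$ vertices has tree-depth $\lfloor\log_2n\rfloor+1$. Every graph of tree-depth $k$ contains a path on $k$ vertices, and tree-depth exceeds tree-width \cite[Chapter 6]{nom}.

\section{Factorizations and Their Common Causes}
In this section we describe the explanations that will turn out to be optimal. They come from the ordered local Markov property of Richardson \cite{r03}.

\begin{definition}
Let $\prec$ be consistent with $G$. For $v\in V$, let $T_v$ be the district of $v$ in the subgraph induced by $\{u:u\preceq v\}$, and let $mb(v)=(T_v\cup pa_G(T_v))\setminus\{v\}$. We denote by $G_\prec$ the DAG on $V$ in which the set of parents of $v$ is $mb(v)$.
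\end{definition}

Richardson in \cite[Theorem 2]{r03} shows that, under any distribution Markov to $G$, each $X_v$ is independent of its other predecessors given $X_{mb(v)}$. Hence
\begin{equation}\label{fact}
p(x)=\prod_{v\in V}p(x_v\mid x_{mb(v)}).
\end{equation}
Each factor can be realized by an equation with its own uniform noise, so \emph{$G_\prec$ explains every distribution that is Markov to $G$}. If $G$ is an MVR chain graph and $\prec$ lists the components one after another, then grouping the factors by components gives the factorization $\prod_Tp(x_T\mid x_{pa_G(T)})$ of \cite{jv}.

\begin{lemma}\label{depth}
If all edges of $G$ are bidirected, then the least reach of $G_\prec$, over all orders $\prec$, is $\td(G)$.
\end{lemma}
\begin{proof}
If $G$ is disconnected, then $G_\prec$ is the disjoint union of the corresponding DAGs of the components. If $G$ is connected and $v$ is last, then $G_\prec$ is obtained from $(G_{V\setminus\{v\}})_\prec$ by adding $v$ as a child of every vertex, which increases the reach by one. So the least reach obeys the recursion that defines tree-depth.
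\end{proof}

\begin{example}\label{ex}
For the path $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow7$, the order $1,3,5,7,2,6,4$ gives $p=p_1p_3p_5p_7\,p_{2|13}\,p_{6|57}\,p_{4|123567}$. The maximal scopes are $\{1,2,4\}$, $\{2,3,4\}$, $\{4,5,6\}$ and $\{4,6,7\}$. For $a\to b\leftrightarrow c\gets d$, the last vertex is $c$ or $b$, and accordingly $\{a,b,c\}$ or $\{b,c,d\}$ is a scope of $G_\prec$. Neither set has a common cause in the canonical DAG.
\end{example}

\section{Common Causes for MVR Chain Graphs and ADMGs}
One would expect hidden variables to allow much smaller common causes than \eqref{fact} does. The following theorem, which is our main result, shows that for the model as a whole they allow no saving at all.

\begin{theorem}\label{main}
Let $G$ be an ADMG and $0<\varepsilon<1$. There is a strictly positive distribution $P$, faithful to $G$, with the following property. If a DAG $D$ explains some $Q$ with $d(P,Q)\le1-\varepsilon$, then there is an order $\prec$ consistent with $G$ such that every set with a common cause in $G_\prec$ has a common cause in $D$.
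\end{theorem}
\begin{proof}
The distribution is constructed in Section \ref{constr}, and the proof is completed in Appendix A.
\end{proof}

\begin{corollary}\label{class}
Let $G$ be an ADMG, and let $\cK$ be a family of subsets of $V$ that is closed under taking subsets. The following conditions are equivalent:

\noindent (i) every distribution Markov to $G$ has an explanation with all scopes in $\cK$;

\noindent (ii) for some $\varepsilon>0$, every strictly positive distribution faithful to $G$ is within distance $1-\varepsilon$ of a distribution that has an explanation with all scopes in $\cK$;

\noindent (iii) for some order $\prec$ consistent with $G$, $de_{G_\prec}(u)\in\cK$ for all $u\in V$.
\end{corollary}
\begin{proof}
(i)$\Rightarrow$(ii) is trivial, (ii)$\Rightarrow$(iii) is Theorem \ref{main}, and (iii)$\Rightarrow$(i) follows from \eqref{fact}.
\end{proof}

In (i) and (ii) the explaining DAG may depend on the distribution. For the second graph of Example \ref{ex}, the corollary recovers the failure of the canonical DAG in Bell's experiment.

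\subsection{A Family of Markov Distributions}\label{constr}
Our building block is a group of variables whose sum is a prescribed function of their inputs, while any proper subgroup is uniformly distributed. This is additive secret sharing; it is also the multipartite form \cite{bp} of the box of Popescu and Rohrlich \cite{pr}. We place one such block on every connected set, and repeat the construction with the outputs as new inputs.

Fix integers $N,L\ge1$. The variable $X_v=X_v^L$ is built in rounds:
\[
X_v^0=Y_v\in\{1,\dots,N\},\qquad X_v^t=\bigl(X_v^{t-1},\,C_v^t,\,(Z^t_{U,v})_{U\ni v}\bigr)\quad(1\le t\le L),
\]
where $U$ ranges over the connected sets. Let $\cX_A^{t}$ be the state space of $X_A^{t}=(X_v^t)_{v\in A}$. The \emph{copy} $C_v^t$ takes values in $\cX^{t-1}_{pa(v)}$. The \emph{share} $Z^t_{U,v}$ takes values in the vector space over $\F$ that has one basis vector $\mathbf b(z)$ for each $z\in\cX_U^{t-1}$. A configuration $x$ is \emph{valid} if, for all $t$, $v$ and $U$,
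\begin{align}
c_v^t&=x^{t-1}_{pa(v)},\label{copy}\\
\sum_{v\in U}z^t_{U,v}&=\mathbf b(x_U^{t-1}).\label{share}
\end{align}
Let $0\le\eta<1$. To each of these constraints we assign the weight $(1-\eta)k\cdot\mathbf 1[\text{the constraint holds}]+\eta$, where $k$ is the size of the set in which its two sides lie. Let $\alpha_v$ be the product over $t$ of the weights of \eqref{copy}, and $\beta_U$ the product over $t$ of the weights of \eqref{share}. For $S\subseteq V$ put
\begin{equation}\label{kernel}
q_S(x)=\prod_{v\in S}\frac{\alpha_v(x_v,x_{pa(v)})}{|\cX_v|}\prod_{U\subseteq S\text{ connected}}\beta_U(x_U),\qquad P_\eta=q_V.
\end{equation}

\begin{lemma}\label{witness}
$P_\eta$ is a probability distribution that is Markov to $G$, and each $Y_v$ is uniform under it. It is strictly positive if $\eta>0$, and it is supported on valid configurations if $\eta=0$.
\end{lemma}
\begin{proof}
We first show that
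\begin{equation}\label{marg}
\sum_{x_v}q_S=q_{S\setminus\{v\}}\qquad\text{if $v\in S$ has no child in $S$.}
\end{equation}
The factors of $q_S$ that involve $x_v$ are $\alpha_v$ and the $\beta_U$ with $v\in U\subseteq S$. Average them over the coordinates of $x_v$, from round $L$ down to round $1$. Once their weights for the rounds after $t$ have been removed, each coordinate introduced in round $t$ occurs in at most one remaining weight. Each of their round $t$ weights contains exactly one such coordinate, and exactly one value of that coordinate satisfies the constraint. So the weight averages to $1$. After round $1$ we are left with $q_{S\setminus\{v\}}/N$, and the sum over $y_v$ gives \eqref{marg}.

If $A$ is ancestral, we can apply \eqref{marg} to the vertices outside $A$, in the reverse of a consistent order. So the margin of $q_V$ on $A$ is $q_A$. Taking $A=\emptyset$ shows that $q_V$ sums to one. Taking $A=an(v)$ and stopping before the sum over $y_v$ shows that $Y_v$ is uniform. Each factor of $q_A$ depends on a set $\{v\}\cup pa(v)$ or $U$ that is complete in $(G_A)^a$. A distribution that factorizes over complete sets of an undirected graph satisfies the independences given by separation in that graph \cite[Proposition 3.8]{l}. This is Definition \ref{markov}. The last two claims are clear from the weights.
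\end{proof}

\begin{remark}\label{faithful}
Faithfulness costs one more bit per vertex. Meek \cite{meek} shows that almost all parameter values of a discrete Bayesian network give a faithful distribution. Applied to the canonical DAG, this yields a strictly positive distribution $R$ on $\{0,1\}^V$ that is faithful to $G$ and gives the zero vector probability as close to one as we wish. For $P'$ Markov to $G$, let $P'\otimes R$ be the distribution of the pairs formed, vertex by vertex, from independent samples of $P'$ and $R$. Conditional mutual information is additive over the two samples, so $P'\otimes R$ is faithful to $G$. The distribution of Theorem \ref{main} is $P_\eta\otimes R$, with $N,L$ large and $\eta>0$ small.
\end{remark}

\begin{remark}
The usual strengthenings of the Markov property do not affect Corollary \ref{class}. A faithful distribution satisfies the composition property assumed in \cite{jv}. Moreover, $q_S$ is the product of the $q_T$ over the districts $T$ of $G_S$. Together with \eqref{marg}, this is the recursive factorization that defines the nested Markov model \cite{e18}. Since $R$ is a margin of the canonical DAG, it is nested Markov too, and hence so is $P_\eta\otimes R$.
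\end{remark}

\subsection{Bidirected Edges and Tree-Depth}
Corollary \ref{class} and Lemma \ref{depth} give the following result at once.

\begin{corollary}\label{bi}
Every distribution that is Markov to a bidirected graph $G$ has an explanation of reach at most $r$ if and only if $r\ge\td(G)$.
\end{corollary}

Deciding whether reach $r$ suffices for a given ADMG is therefore NP-complete: an order is a certificate, and computing tree-depth is NP-hard \cite{pothen}.

We now return to the reading of bidirected edges as confounding. Let $G$ be an MVR chain graph. We call an explanation \emph{regular} if its hidden vertices have no parents and none of its arrows joins two vertices of the same chain component of $G$. Arrows between different components are unrestricted. The canonical DAG is regular, and each of its hidden vertices has two children.

\begin{theorem}\label{mvr}
Let $G$ be an MVR chain graph with at least one bidirected edge, and let $k$ be the largest value of $\td(G_T)$ over its chain components $T$.

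\noindent (i) Every distribution Markov to $G$ has a regular explanation in which each hidden vertex has at most $k$ children.

\noindent (ii) For each $0<\varepsilon<1$ there is a strictly positive $P$, faithful to $G$, such that every regular explanation of every $Q$ with $d(P,Q)\le1-\varepsilon$ has a hidden vertex with at least $k$ children.
\end{theorem}
\begin{proof}
(i) List the components consistently with $G$, and order each of them optimally as in Lemma \ref{depth}. By \eqref{fact}, we may write $X_v$ as a function of $X_{mb(v)}$ and an independent noise $\epsilon_v$. If $u\in T_v$ then $T_u\subseteq T_v$. So, by substitution inside the component, $X_v$ is a function of $X_{pa_G(T_v)}$ and $(\epsilon_u)_{u\in T_v}$, where $pa_G(T_v)$ lies in earlier components. Make $\epsilon_u$ a hidden vertex with children $\{v:u\in T_v\}$. For $u\in T$ this is the scope of $u$ in $(G_T)_\prec$, so it has at most $k$ elements.

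(ii) Choose $T$ with $\td(G_T)=k\ge2$, and let $P^*$ be given by Theorem \ref{main} for $G_T$ and $\varepsilon/2$. Extended by constants outside $T$, it is Markov to $G$. Let $P=P^*\otimes R$ as in Remark \ref{faithful}, with $R(0)\ge1-\varepsilon/2$; the variables outside $T$ are now single bits. Suppose that $D$ is a regular explanation of $Q$ and $d(P,Q)\le1-\varepsilon$. Let $Q'$ be the distribution of $X_T$ obtained when the observed variables outside $T$ are replaced by $0$ in the equations of $T$. Then $Q(x_T,0)\le Q'(x_T)$, so
\[
\sum_{x_T}\min\{P(x_T),Q'(x_T)\}\ \ge\ \sum_{x_T}\min\{P(x_T,0),Q(x_T,0)\}\ \ge\ \varepsilon/2.
\]
Dropping the extra bits from $Q'$ gives a distribution within $1-\varepsilon/2$ of $P^*$. It is explained by the subgraph of $D$ on $T$ and the hidden vertices, all of whose arrows go from hidden vertices to $T$. By Theorem \ref{main} and Lemma \ref{depth}, some scope in this subgraph has at least $k$ elements. Since $k\ge2$, it consists of children of a hidden vertex.
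\end{proof}

In particular, pairwise hidden causes suffice if and only if every chain component is a star. For a bidirected graph with the hidden variables confined to its edges, stars were singled out by Fritz \cite{fritz}.

An explanation might instead be allowed to get some of the variables wrong. Let $W(P,Q)$ be the least expected number of vertices with $X_v\ne X'_v$, over all couplings of $X\sim P$ and $X'\sim Q$. The worst-case error can again be found exactly.

\begin{corollary}\label{errors}
Let $G$ be a bidirected graph and $r\ge1$. Let $P$ range over the distributions Markov to $G$, and $Q$ over those with an explanation of reach at most $r$. Then
\[
\sup_P\inf_QW(P,Q)=\min\{|B|:\ B\subseteq V,\ \td(G_{V\setminus B})\le r\}.
\]
\end{corollary}
\begin{proof}
For the upper bound, explain $X_{V\setminus B}$ exactly by Corollary \ref{bi} and make $X_B$ constant. For the lower bound, for each $S$ with $\td(G_S)>r$ take the distribution $P^S$ given by Theorem \ref{main} for $G_S$ and $\varepsilon$. Let $X_v$ collect the $v$-coordinates of independent samples of all $P^S$ with $v\in S$. The distribution $P$ of $X$ is Markov to $G$. If $X'\sim Q$, then the coordinates of $X'_S$ that correspond to $P^S$ have an explanation of reach at most $r$, so their distribution is more than $1-\varepsilon$ from $P^S$. Thus $\Pr(X_S=X'_S)<\varepsilon$ in every coupling. With probability at least $1-2^n\varepsilon$, the set on which $X$ and $X'$ agree therefore has tree-depth at most $r$. Let $\varepsilon\to0$.
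\end{proof}

\section{Variables with Few States}
The state spaces in Theorem \ref{main} grow very quickly with $G$. In this section we show that large common causes are also needed when the number of states is fixed. Unlike the results on block factors \cite{bgm,hl}, the next theorem allows a source to be any set of vertices, and a vertex to belong to any number of sources.

\begin{theorem}\label{four}
On the bidirected path with $9^k$ vertices there is a Markov distribution of four-valued variables all of whose explanations have reach at least $k+1$. Hence the reach needed for four-valued variables on a path with $n$ vertices lies between $\lfloor\log_9n\rfloor+1$ and $\lfloor\log_2n\rfloor+1$.
\end{theorem}
\begin{proof}
Let $V=\{1,\dots,9^k\}$. The \emph{triadic} intervals are $V$, its three thirds, their thirds, and so on down to single vertices. Let $X_v=(Y_v,Z_v)\in\F^2$, where the $Y_v$ are independent and uniform, and write $Y_J=\prod_{v\in J}Y_v$. Cut the path into \emph{segments} after every vertex with $Y_v=0$. Given $Y$, choose $Z$ uniformly subject to the condition that $\sum_{v\in S}Z_v=\sum_{J\subseteq S}Y_J$ for each segment $S$, where $J$ ranges over triadic intervals. An interval with $Y_J=1$ lies in a single segment. So, whenever $i<j$ and $Y_i=Y_j=0$,
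\begin{equation}\label{seg}
\sum_{i<v\le j}Z_v=\sum_{J\subseteq(i,j]\text{ triadic}}Y_J.
\end{equation}

\noindent\emph{Markov property.} Fix a vertex $g$. Given $Y$, the bits $Z_v$, $v\ne g$, in the segment of $g$ are independent and uniform. So $Z_{<g}$ and $Z_{>g}$ are independent given $Y$. The conditional distribution of the first depends only on $Y_{<g}$, and that of the second only on $Y_{\ge g}$. Therefore $X_{<g}\ci X_{>g}$. Applying this repeatedly, the maximal intervals of any subset of $V$ are mutually independent, as required.

\noindent\emph{Lower bound.} Consider a source representation over $\cK$. Draw two independent values $\omega,\omega'$ of the sources. For $M\subseteq\cK$, let $X(M)$ be the output when the sources in $M$ are taken from $\omega$ and the others from $\omega'$. Almost surely every $X(M)$ satisfies \eqref{seg}. With positive probability, $Y(\cK)$ is all ones and $Y(\emptyset)$ is all zeros. Fix $\omega,\omega'$ with these properties. We say that $M$ \emph{meets} a set $W\subseteq V$ if \emph{every} $e\in M$ intersects $W$. If some $e\in M$ is disjoint from $W$, then switching $e$ does not change $X_W$. Hence, for any $\F$-valued function $h$,
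\begin{equation}\label{odd}
\sum_{M'\subseteq M}h(X_W(M'))=1\quad\Longrightarrow\quad M\text{ meets }W.
\end{equation}
In particular, a set $M$ that is inclusion-minimal with $Y_J(M)=1$ meets $J$.

We show by induction on $\ell\le k$ that there are a triadic interval $J$ with $|J|\ge9^{k-\ell}$, a set $M$ with $Y_J(M)=1$, and $\ell$ pairwise disjoint subsets of $V\setminus J$ each of which $M$ meets. For $\ell=0$ take $J=V$ and $M=\cK$. Now let $\ell<k$, and let $J_1,J_2,J_3$ be the thirds of $J$, from left to right. Replace $M$ by a minimal subset with $Y_{J_2}(M)=1$. Passing to a subset preserves the sets that are met. There are two cases.

\noindent Case 1: $Y_{J_c}(M')=1$ for some $c\in\{1,3\}$ and $M'\subseteq M$. Since $M$ meets $J_2$, so does $M'$. Add $J_2$ to the list of sets, and continue with $J_c$ and $M'$.

\noindent Case 2: for every $M'\subseteq M$, the vector $Y(M')$ has a zero in $J_1$ and a zero in $J_3$. Apply \eqref{seg} to the last zero in $J_1$ and the first zero in $J_3$. Let $J_{21},J_{22},J_{23}$ be the thirds of $J_2$. Apart from $Y_{J_2}$, every term belongs to one of the five intervals $J_1,J_{21},J_{22},J_{23},J_3$, and the sum of the terms belonging to such an interval $W$ is a function $h_W$ of $X_W$. Thus
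\[
Y_{J_2}(M')=\sum_Wh_W(X_W(M'))\qquad\text{for all }M'\subseteq M.
\]
Sum over $M'\subseteq M$. The left side gives $1$ by minimality, so by \eqref{odd} $M$ meets one of the five intervals. Add it to the list, and continue with $M$ and with a third of $J_2$ that is disjoint from it.

Finally, for $\ell=k$, replace $M$ by a minimal subset with $Y_J(M)=1$. It is nonempty, and it meets $J$ as well. So any $e\in M$ intersects $k+1$ disjoint sets, and $|e|\ge k+1$. The bounds for general $n$ follow by using a subpath and by Corollary \ref{bi}.
\end{proof}

\begin{corollary}\label{dich}
For a class of bidirected graphs, the following conditions are equivalent:

\noindent (i) the class has bounded tree-depth;

\noindent (ii) there is $r$ such that every distribution Markov to a graph of the class has an explanation of reach at most $r$;

\noindent (iii) there are $r$ and $\varepsilon>0$ such that every four-valued distribution Markov to a graph of the class is within distance $1-\varepsilon$ of one with an explanation of reach at most $r$.
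\end{corollary}
\begin{proof}
By Corollary \ref{bi}, only (iii)$\Rightarrow$(i) needs proof. Fix $r$. Rosset, Gisin and Wolfe in \cite{rgw} show that the distributions on a fixed finite state space with a source representation over a fixed family form a closed set. So the distribution of Theorem \ref{four} on $9^r$ vertices is at some distance $\delta>0$ from all those with an explanation of reach at most $r$. If (i) fails, then for any $t$ some graph of the class contains $t$ disjoint paths on $9^r$ vertices. Let $P$ consist of independent copies of that distribution on these paths, and constants elsewhere.

Let $Q$ have an explanation of reach at most $r$. For the $i$-th path there is an event $A_i$, determined by its variables, with $Q(A_i)\ge P(A_i)+\delta$. The count $\sum_i\mathbf 1_{A_i}$ has variance at most $t/4$ under $P$. Under $Q$, take the orthogonal (Hoeffding) decomposition of each $\mathbf 1_{A_i}$ with respect to the sources. The component indexed by a nonempty set of sources vanishes unless all these sources intersect the $i$-th path, which happens for at most $r$ values of $i$. By the Cauchy--Schwarz inequality, the count has variance at most $rt/4$. Chebyshev's inequality now gives $d(P,Q)\ge1-(r+1)/(\delta^2t)$, so (iii) fails.
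\end{proof}

On other sparse graphs, binary variables already need common causes of linear size. The proof uses the familiar idea that good codes are hard to sample locally (see \cite{lv}).

\begin{proposition}\label{binary}
There are arbitrarily large bidirected graphs of bounded degree with a binary Markov distribution all of whose explanations have reach greater than $n/10$.
\end{proposition}
\begin{proof}
By \cite{gallager}, for some $\delta>0$ and infinitely many $n$ there is an $(n/2)\times n$ matrix $H$ over $\F$, with boundedly many ones in each row and column, whose nonzero kernel vectors have at least $\delta n$ ones. Take a graph of bounded degree on the columns in which any two disjoint sets of at least $\delta n$ vertices are joined by an edge \cite{hlw}. Obtain $G$ by also joining any two columns that have a one in the same row. Each connected component of the support of a kernel vector supports a kernel vector, so it has at least $\delta n$ vertices. Hence every nonzero kernel vector has connected support.

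The row space $C$ of $H$ has at most $2^{n/2}$ elements, and a Hamming ball of radius $n/10$ has at most $2^{0.47n}$. So some $z$ is at distance more than $n/10$ from $C$. Let $X$ be uniform on $C\cup(z+C)$. Then $\mathbb E(-1)^{w\cdot X}=0$ unless $w\in\ker H$. If $w,w'\ne0$ have disjoint supports with no edge between them, then $w+w'\notin\ker H$, and so $w,w'$ are not both in $\ker H$. Thus $\mathbb E(-1)^{(w+w')\cdot X}=0=\mathbb E(-1)^{w\cdot X}\,\mathbb E(-1)^{w'\cdot X}$, which shows that $X$ is Markov to $G$.

In a source representation, choose $\omega,\omega'$ as in the proof of Theorem \ref{four}, now with $X(\emptyset)\in C$, $X(\cK)\in z+C$ and all $X(M)\in C\cup(z+C)$. Switch the sources one at a time. Some switch changes the coset, and so changes more than $n/10$ variables.
\end{proof}

\section*{Conclusion and Summary}
Hidden causes of pairs of variables account for the independences of an MVR chain graph. To account for its distributions, one needs the common causes of one of the factorizations \eqref{fact}, and inside a chain component their size is the tree-depth. Table \ref{tab} collects the results.

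Two questions remain open. Theorem \ref{main} describes the common causes of an explanation but not its arrows, and we do not know whether a DAG that explains all distributions Markov to $G$ must explain all distributions Markov to some $G_\prec$. Also, we have not determined the exact reach for a fixed number of states, nor whether Corollary \ref{dich} holds for binary variables.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{36mm}|p{38mm}|p{47mm}|p{24mm}|}
\hline
Type of graph & What is to be explained & Size of the common causes & Reference\\ \hline
MVR chain graph & independence model & two children per hidden vertex & \cite{rs,jv}\\ \hline
MVR chain graph & all distributions, by regular explanations & $\max_T\td(G_T)$ children per hidden vertex & Theorem \ref{mvr}\\ \hline
ADMG & all distributions & reach $\min_\prec\max_u|de_{G_\prec}(u)|$ & Corollary \ref{class}\\ \hline
Bidirected graph & all distributions & reach $\td(G)$ & Corollary \ref{bi}\\ \hline
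Bidirected path & four-valued distributions & reach $\Theta(\log n)$ & Theorem \ref{four}\\ \hline
Bidirected, bounded degree (worst case) & binary distributions & reach $\Theta(n)$ & Proposition \ref{binary}\\ \hline
\end{tabular}
\caption{Common causes that are necessary and sufficient.}\label{tab}
\end{table}

\section*{Appendix A. Proof of Theorem \ref{main}}
We evaluate an explanation on many independent copies of its sources, as in the inflation technique \cite{wsf,nw}. We then pass to a subarray on which each variable records exactly some set of sources, and read the order $\prec$ from these sets. The cancellation in Step 3 is of the kind used in multiparty communication complexity \cite{bns}. The subarray comes from a form of Rado's canonical Ramsey theorem for products \cite{rado}, whose short proof we include. Write $[m]=\{1,\dots,m\}$.

\begin{lemma}\label{ramsey}
For all $s$ and $k$ there is $m$ with the following property. Given $k$ functions on $[m]^s$, with arbitrary ranges, there is a box $B=B_1\times\dots\times B_s\subseteq[m]^s$ with all $|B_e|=2$, and for each of the functions $g$ there is a set $I(g)\subseteq[s]$, such that for $a,b\in B$,
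\[
g(a)=g(b)\iff a_e=b_e\text{ for all }e\in I(g).
\]
\end{lemma}
\begin{proof}
Identify each box with sides of size two with $\{0,1\}^s$, preserving order. Color it by recording, for each function, which pairs of its points have equal values. The number of colors depends only on $s$ and $k$. By the product Ramsey theorem \cite{grs}, if $m$ is large there is a box with sides of size four in which all boxes with sides of size two have the same color. Relabel it as $[4]^s$.

For $a,b\in[3]^s$, whether $g(a)=g(b)$ depends only on the signs of the differences $a_e-b_e$. Indeed, take the box with side $\{a_e,b_e\}$ if $a_e\ne b_e$, and $\{a_e,4\}$ otherwise; the signs determine the positions of $a$ and $b$ in it. In particular, on $[3]^s$, changing coordinate $e$ alone either always changes $g$ or never does. Let $I(g)$ be the set of coordinates of the first kind. If $a,b$ agree on $I(g)$, then $g(a)=g(b)$. Conversely, suppose that $g(a)=g(b)$ and $a_e<b_e$. We may assume that $a_e=1$ and $b_e=2$. Let $b'$ be $b$ with coordinate $e$ changed to $3$. The signs are unchanged, so $g(b')=g(a)=g(b)$, and $e\notin I(g)$. Take $B=[2]^s$.
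\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1: choice of $P$.} Put $\sigma=2^n$, $L=n\sigma$ and $\gamma=\varepsilon/3$. Let $m$ satisfy Lemma \ref{ramsey} for $k=n(L+1)$ and all $s\le\sigma$. Choose $N$ so large that
\begin{equation}\label{N}
n\,m^{2\sigma}N^{-1/2}<\gamma^{m^\sigma}.
\end{equation}
By continuity, choose $\eta>0$ with $d(P_\eta,P_0)\le\gamma$. Then $P=P_\eta\otimes R$ is strictly positive and faithful to $G$, by Lemma \ref{witness} and Remark \ref{faithful}.

Suppose that $D$ explains a distribution within $1-\varepsilon$ of $P$. Let $\cK$ be the family of nonempty scopes of $D$, so that $|\cK|\le\sigma$. Apply Lemma \ref{source} and drop the extra bits. We obtain a distribution $Q$ with a source representation over $\cK$ such that
\begin{equation}\label{overlap}
\sum_x\min\{P_0(x),Q(x)\}\ge2\gamma.
\end{equation}

\noindent\textbf{Step 2: an array of valid configurations.} Call a value $y$ \emph{heavy} for $v$ if $Q(Y_v=y)>N^{-1/2}$. There are at most $N^{1/2}$ heavy values for each $v$. Let $\Gamma$ be the set of valid configurations in which no $y_v$ is heavy. By Lemma \ref{witness} and \eqref{N}, $P_0(\Gamma)\ge1-nN^{-1/2}\ge1-\gamma$. So $Q(\Gamma)\ge\gamma$ by \eqref{overlap}.

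Draw $m$ independent copies of each source. For $a\in[m]^{\cK}$, let $X(a)$ be the output computed from copy $a_e$ of each source $e$. Then
\begin{equation}\label{box}
\Pr\bigl(X(a)\in\Gamma\text{ for all }a\bigr)\ge\gamma^{m^{|\cK|}}\ge\gamma^{m^\sigma}.
\end{equation}
To see this, replicate the sources one at a time. When a source is replicated, the current event is replaced by the intersection of $m$ versions of it. Given everything except the copies of that source, these versions are independent and have a common probability $\pi$. By Jensen's inequality, $\mathbb E\pi^m\ge(\mathbb E\pi)^m$.

Call $a,b$ \emph{opposite} if they differ in every coordinate. Then $X(a)$ and $X(b)$ are independent, so the probability that $Y_v(a)$ and $Y_v(b)$ are equal and not heavy is at most $N^{-1/2}$. There are at most $nm^{2\sigma}$ choices of $v,a,b$. By \eqref{N} and \eqref{box}, we can fix the copies so that every $X(a)$ is valid, and $Y_v(a)\ne Y_v(b)$ for all $v$ and all opposite $a,b$.

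\medskip\noindent\textbf{Step 3: the sources recorded by each variable.} Apply Lemma \ref{ramsey} to the functions $a\mapsto X_v^t(a)$, for $v\in V$ and $0\le t\le L$. We obtain a box $B$ and sets $I_v^t\subseteq\cK$ with the following properties.

\noindent (a) $I_v^0\ne\emptyset$, because $Y_v$ differs at opposite corners of $B$.

\noindent (b) If $e\in I_v^t$ then $v\in e$, because $X_v$ does not depend on the other sources.

\noindent (c) $I_v^{t-1}\subseteq I_v^t$, and $I_u^{t-1}\subseteq I_v^t$ if $u\to v$ in $G$. Indeed, $X_v^t$ contains $X_v^{t-1}$, and by \eqref{copy} it contains a copy of $X_u^{t-1}$.

\noindent (d) For each connected set $U$ and each $t\ge1$, there is $w\in U$ with $\bigcup_{u\in U}I_u^{t-1}\subseteq I_w^t$.

To prove (d), let $J=\bigcup_{u\in U}I_u^{t-1}$, and let $B'\subseteq B$ be obtained by fixing the coordinates outside $J$. The map $a\mapsto X_U^{t-1}(a)$ is injective on $B'$. Summing \eqref{share} over $B'$ gives
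\[
\sum_{w\in U}\ \sum_{a\in B'}Z^t_{U,w}(a)=\sum_{a\in B'}\mathbf b\bigl(X_U^{t-1}(a)\bigr)\ne0,
\]
since the right side is a nonempty sum of distinct basis vectors. So the inner sum on the left is nonzero for some $w$. If there were $e\in J\setminus I_w^t$, then switching coordinate $e$ would pair the points of $B'$ without changing $Z^t_{U,w}$, and that sum would vanish over $\F$. Hence $J\subseteq I_w^t$.

\medskip\noindent\textbf{Step 4: the order.} By (a) and (c), the integer $\sum_v|I_v^t|$ is nondecreasing in $t$ and lies between $n$ and $n\sigma=L$. So there is $t\in[L]$ with $I_v^t=I_v^{t-1}$ for all $v$. Denote this set by $I_v$. By (c), $I_u\subseteq I_v$ whenever $u\to v$ in $G$. By (d), every connected set $U$ contains a vertex $w$ with $I_u\subseteq I_w$ for all $u\in U$.

Let $\prec$ order $V$ by increasing $|I_v|$, with ties broken by any order consistent with $G$. Then $\prec$ is consistent with $G$. Fix $v$, and choose $w\in T_v$ with $I_u\subseteq I_w$ for all $u\in T_v$. We have $I_v\subseteq I_w$, and $|I_w|\le|I_v|$ because $w\preceq v$. So $I_w=I_v$. It follows that $I_u\subseteq I_v$ for all $u\in T_v$, and then also for all $u\in pa_G(T_v)$. In other words,
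\[
u\to v\text{ in }G_\prec\quad\Longrightarrow\quad I_u\subseteq I_v.
\]
Finally, let $u\in V$. By (a) and (c) there is $e\in I_u$. Then $e\in I_v$ for every $v\in de_{G_\prec}(u)$, and (b) gives $de_{G_\prec}(u)\subseteq e$. Since $e$ is a scope of $D$, every set with a common cause in $G_\prec$ has one in $D$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{bns} L. Babai, N. Nisan and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.} 45:204--232, 1992.
\bibitem{bp} J. Barrett and S. Pironio. Popescu--Rohrlich correlations as a unit of nonlocality. \emph{Phys. Rev. Lett.} 95:140401, 2005.
\bibitem{bell} J. S. Bell. On the Einstein Podolsky Rosen paradox. \emph{Physics} 1:195--200, 1964.
\bibitem{bgm} R. M. Burton, M. Goulet and R. Meester. On 1-dependent processes and $k$-block factors. \emph{Ann. Probab.} 21:2157--2168, 1993.
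\bibitem{cw} D. R. Cox and N. Wermuth. Linear dependencies represented by chain graphs. \emph{Statist. Sci.} 8:204--218, 1993.
\bibitem{e18} R. J. Evans. Margins of discrete Bayesian networks. \emph{Ann. Statist.} 46:2623--2656, 2018.
\bibitem{e23} R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, version of 2023.
\bibitem{fritz} T. Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.} 14:103001, 2012.
\bibitem{gallager} R. G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.
\bibitem{glss} D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47:99--108, 2015.
\bibitem{grs} R. L. Graham, B. L. Rothschild and J. H. Spencer. \emph{Ramsey Theory}, 2nd edition. Wiley, 1990.
\bibitem{hlp} J. Henson, R. Lal and M. F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. \emph{New J. Phys.} 16:113043, 2014.
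\bibitem{hl} A. E. Holroyd and T. M. Liggett. Finitely dependent coloring. \emph{Forum Math. Pi} 4:e9, 2016.
\bibitem{hlw} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43:439--561, 2006.
\bibitem{jv} M. A. Javidian and M. Valtorta. On the properties of MVR chain graphs. arXiv:1803.04262, 2018.
\bibitem{l} S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{lv} S. Lovett and E. Viola. Bounded-depth circuits cannot sample good codes. \emph{Comput. Complexity} 21:245--266, 2012.
\bibitem{meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Proc. UAI}, 411--418, 1995.
\bibitem{nw} M. Navascu\'es and E. Wolfe. The inflation technique completely solves the causal compatibility problem. \emph{J. Causal Inference} 8:70--91, 2020.
\bibitem{nom} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.
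\bibitem{pr} S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. \emph{Found. Phys.} 24:379--385, 1994.
\bibitem{pothen} A. Pothen. The complexity of optimal elimination trees. Technical report, Pennsylvania State University, 1988.
\bibitem{rado} R. Rado. Direct decomposition of partitions. \emph{J. London Math. Soc.} 29:71--83, 1954.
\bibitem{r03} T. Richardson. Markov properties for acyclic directed mixed graphs. \emph{Scand. J. Statist.} 30:145--157, 2003.
\bibitem{rs} T. Richardson and P. Spirtes. Ancestral graph Markov models. \emph{Ann. Statist.} 30:962--1030, 2002.
\bibitem{rgw} D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. \emph{Quantum Inf. Comput.} 18:910--926, 2018.
\bibitem{sa} B. Steudel and N. Ay. Information-theoretic inference of common ancestors. \emph{Entropy} 17:2304--2327, 2015.
\bibitem{wsf} E. Wolfe, R. W. Spekkens and T. Fritz. The inflation technique for causal inference with latent variables. \emph{J. Causal Inference} 7(2), 2019.
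\bibitem{ws} C. J. Wood and R. W. Spekkens. The lesson of causal discovery algorithms for quantum correlations: causal explanations of Bell-inequality violations require fine-tuning. \emph{New J. Phys.} 17:033002, 2015.
\end{thebibliography}

\end{document}
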